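\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{$\diamond$ #1}:}

\title{\bf What Bounded Gradients Buy in Federated Learning\\ with Buffered Asynchronous Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first analyses of asynchronous federated learning assumed a bound $G$ on the gradient norm. Later work removed this assumption without changing the rate. We determine what the assumption is worth to the best possible server. Gradient descent reaches an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ in $O(N)$ steps, where $N=L\Delta/\epsilon^2$. We prove that, whenever $G/\epsilon$ exceeds an absolute constant, the optimal dimension-free number of steps is, up to constant factors,
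\[
N\exp\Big(-\Theta\Big(\frac{\epsilon}{G}\sqrt{\log N}\Big)\Big).
\]
Staleness and gradient noise multiply this quantity by a factor that we also determine. The upper bound is attained by a server that occasionally repeats its own past displacement. The lower bound holds for all randomized algorithms, and shows that $N^{1-o(1)}$ steps are needed even when every gradient has norm $O(\epsilon)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), a server trains a model on data that stays with its clients~\cite{mcmahan}. Synchronous rounds make the server wait for slow devices. Asynchronous methods avoid the wait, but must work with stale updates~\cite{xie,koloskova,mishchenko}. \textit{FedBuff}~\cite{nguyen} collects asynchronous updates in a buffer, so that they can be aggregated securely. Its original analysis assumes that gradients are bounded. Toghani and Uribe~\cite{toghani} obtained the same $O(1/\sqrt T)+O(\tau^2/T)$ rate without that assumption, where $T$ counts server steps and $\tau$ bounds the staleness.

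Their result suggests that bounded gradients only simplify the proof. It concerns one algorithm, however, and a different server might exploit the bound. The standard lower bounds do not exclude this. The hard functions of Carmon et al.~\cite{carmon} and Arjevani et al.~\cite{arjevani} are chains, and a chain with $M$ links has gradients of norm about $\epsilon\sqrt M$. Under a gradient bound $G$ they certify at best $\min\{N,G^2/\epsilon^2\}$ sequential steps, whereas (stochastic) gradient descent takes $N=L\Delta/\epsilon^2$~\cite{ghadimi}. For fixed $G/\epsilon$, the gap is between a constant and $N$.

The same difficulty appears in nonsmooth optimization. Kornowski and Shamir~\cite{ks} asked how the cost of finding a $(\delta,\epsilon)$-Goldstein stationary point depends on $\delta$, given their $\Omega(\log(1/\delta))$ lower bound and the $\widetilde O(\delta^{-1}\epsilon^{-3})$ upper bound of~\cite{zhang}. Kornowski~\cite{kornowski} recently proved a lower bound of order $\delta^{-1}\epsilon^{-3}$. A constrained version~\cite{buzaglo} requires $G^2\gtrsim\epsilon\Delta/\delta$, and our results show that no such bound can extend to $\delta\to0$ with $\epsilon$ fixed. Xia and Yuan~\cite{xia} give related lower bounds for Lipschitz losses in a stochastic zeroth-order model.

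\begin{table}[h]
\centering
\caption{Sequential descent steps for \textbf{smooth \& non-convex} objectives with $\|\nabla f\|\le G$, up to constant factors. Here $N=L\Delta/\epsilon^2$. The cost of one gradient estimate is not included.}\label{tab}
\begin{tabular}{llcl}
\toprule
\bf Algorithm & \bf Reference & \bf Bound & \bf Steps\\
\midrule
SGD & Ghadimi and Lan~\cite{ghadimi} & upper & $N$\\
Algorithm~\ref{alg} & This work & upper & $N\exp(-c\frac{\epsilon}{G}\sqrt{\log N})$\\
\midrule
Any & chains of~\cite{carmon,arjevani} & lower & $\min\{N,G^2/\epsilon^2\}$\\
Any & This work & lower & $N\exp(-C\frac{\epsilon}{G}\sqrt{\log N})$\\
\bottomrule
\end{tabular}
\end{table}

We close the gap for all $G\ge C\epsilon$, up to the constant in the exponent (Table~\ref{tab}). The upper bound uses the fact that a path in Euclidean space cannot bend at every scale without becoming much longer than its chord. This principle underlies Bourgain's theorem on embedding trees~\cite{bourgain} and selective prediction~\cite{drucker,qiao}. The lower bound uses zero-chains and random rotations~\cite{woodworth,carmon}, and the Bernoulli oracle of~\cite{arjevani}. Its hierarchy of hidden directions resembles proofs of sequential work~\cite{cohen}. The main new ingredient is a function modeled on a train of gears whose radii adapt to the load.

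Section~\ref{sec:setup} gives the setup, the algorithm, and the results. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup, Algorithm, \& Main Result}\label{sec:setup}

We first describe the protocol and our server, and then state the assumptions and the results.

\head{Problem Setup} There are $n$ clients with costs $f_i:\R^d\to\R$, and $f=\frac1n\sum_if_i$. The goal is a point $\hat w$ with $\|\nabla f(\hat w)\|\le\epsilon$. Clients run FedBuff with one local step: they download a model and return a stochastic gradient of their cost at that model. At step $t$, the server publishes $w^t$ and then receives the sum of a buffer of $K$ updates. The server may choose $w^t$ and $\hat w$ as arbitrary randomized functions of what it has received.

\head{Algorithm} Algorithm~\ref{alg} leaves the clients and the buffer unchanged. The procedure $\Move_j$ imitates $2^j$ gradient steps. It imitates the first half recursively. With a small probability $\beta$, it then repeats the resulting displacement instead of computing the second half. It never evaluates $f$.

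\begin{algorithm}[h]
\caption{Buffered aggregation with random replay (\textbf{Server})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} model $w^0$, stepsize $\eta$, depth $J$, replay probability $\beta$, number of buffers $M$
\STATE \textbf{procedure} $\Move_0(w)$:
\STATE \quad publish $w$ for $\tau+M$ steps, and average the updates in the last $M$ buffers
\STATE \quad project the average onto the ball of radius $G$ to get $g$, and \textbf{return} $w-\eta g$
\STATE \textbf{procedure} $\Move_j(w)$, for $j\ge1$:
\STATE \quad $w'\gets\Move_{j-1}(w)$
\STATE \quad with probability $\beta$ \textbf{return} $2w'-w$; otherwise \textbf{return} $\Move_{j-1}(w')$
\STATE $\hat w\gets w^0$
\STATE \textbf{for} $j=J-1,\dots,0$: with probability $1/2$, set $\hat w\gets\Move_j(\hat w)$
\STATE \textbf{output} $\hat w$
\end{algorithmic}
\end{algorithm}

\head{Assumptions \& Main Result} The first four assumptions follow~\cite{toghani}. The fifth is the one removed there.

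\begin{assumption}[Bounded Staleness]\label{a1}
Every update received at step $t$ was computed at some $w^{t'}$ with $t-\tau\le t'\le t$. Given the past, its sender is uniform on $[n]$.
\end{assumption}
\begin{assumption}[Smoothness]
Every $\nabla f_i$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded Variance]
Given the past, the sender $i$, and its model $w$, an update has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Population Diversity]
For all $w$, $\frac1n\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma^2$.
\end{assumption}
\begin{assumption}[Bounded Gradient]\label{a5}
For all $w$, $\|\nabla f(w)\|\le G$.
\end{assumption}

Throughout, $N=L\Delta/\epsilon^2$, and $c,C>0$ are absolute constants that may change from line to line.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a5} hold, with $G\ge\epsilon$ and $N\ge2$. Set $\eta=\frac1{2L}$, $J=\lceil\log_2(96N)\rceil$, $\beta=\frac{\epsilon}{8G\sqrt J}$, and $M=1+\lceil\frac{24(\sigma^2+\gamma^2)}{K\epsilon^2}\rceil$. With probability at least $2/3$, Algorithm~\ref{alg} outputs $\hat w$ with $\|\nabla f(\hat w)\|\le\epsilon$ after at most
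\[
C\Big(1+\tau+\frac{\sigma^2+\gamma^2}{K\epsilon^2}\Big)\,N\exp\Big(-\frac{\epsilon}{16G}\sqrt{\log N}\Big)
\]
server steps.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $G\ge C\epsilon$ and $N\ge C$, let $n,K,\tau,\sigma$ be arbitrary, and let
\[
T\le c\Big(1+\tau+\frac{\sigma^2}{K\epsilon^2}\Big)\,N\exp\Big(-C\frac{\epsilon}{G}\sqrt{\log N}\Big).
\]
For all sufficiently large $d$, there is a distribution over instances satisfying Assumptions~\ref{a1}--\ref{a5}, with $f_1=\dots=f_n$, on which the output of any server after $T$ steps has $\|\nabla f(\hat w)\|>\epsilon$ with probability at least $1/2$. If $\sigma=0$, this remains true when the server also receives function values.
\end{theorem}

The bounds match, up to the constants, whenever $\gamma^2\lesssim\sigma^2+K(1+\tau)\epsilon^2$. The case $n=K=1$, $\tau=0$ is the usual first-order oracle model, exact or stochastic.

\begin{remark}
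If $G\gtrsim\epsilon\sqrt{\log N}$, the gradient bound is worth only a constant factor. In particular, for fixed $L,\Delta,G$ and $\sigma>0$, no server improves the $1/\sqrt T$ rate of FedBuff with one local step. If $G=o(\epsilon\sqrt{\log N})$, gradient descent's $N$ steps are not optimal. For $G=\Theta(\epsilon)$, the possible saving exceeds every power of $\log N$, but is smaller than every power of $N$.
\end{remark}

A point is \emph{$(\delta,\epsilon)$-stationary} if some convex combination of Clarke subgradients taken within distance $\delta$ of it has norm at most $\epsilon$. The next result answers the question of~\cite{ks} about the dependence on $\delta$ when $\epsilon$ is fixed.

\begin{corollary}\label{cor}
Let $N_\delta=\Delta/(\delta\epsilon)\ge C$ and $G\ge C\epsilon$. The dimension-free number of exact first-order queries that a randomized algorithm needs to find a $(\delta,\epsilon)$-stationary point of a $G$-Lipschitz function with gap $\Delta$, with probability $2/3$, lies between
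\[
cN_\delta\exp\Big(-C\frac\epsilon G\sqrt{\log N_\delta}\Big)\quad\text{and}\quad C\frac{G^2}{\epsilon^2}N_\delta\exp\Big(-c\frac\epsilon G\sqrt{\log N_\delta}\Big).
\]
For fixed $G,\Delta,\epsilon$, it is therefore $\delta^{-1}\exp(-\Theta(\sqrt{\log(1/\delta)}))$.
\end{corollary}

\section{Convergence Result}\label{sec:upper}

The recursion in Algorithm~\ref{alg} accelerates any descent step on a Lipschitz function. Define
\[
\Psi_H(w,w')=f(w)-f(w')-\frac{\|w'-w\|^2}{4H},\qquad V_j(w)=\frac{\E\,\Psi_{2^j\eta}(w,\Move_j(w))}{2^j\eta}.
\]

\begin{lemma}\label{lem:replay}
Let $f$ be $G$-Lipschitz with gap $\Delta$, let $\beta\le1/2$, and let $\Move_0$ be any randomized map with $\|\Move_0(w)-w\|\le G\eta$. Then Algorithm~\ref{alg} calls $\Move_0$ at most $2^Je^{-\beta J/2}$ times in expectation, and
\[
\E V_0(\hat w)\le\frac{\Delta}{2^J\eta}+\frac94J\beta^2G^2.
\]
\end{lemma}

\begin{proof}
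$\Move_j$ makes $(2-\beta)^j$ calls in expectation, and $\frac12\sum_{j<J}(2-\beta)^j\le(2-\beta)^J\le2^Je^{-\beta J/2}$.

By induction, $\|\Move_j(w)-w\|\le2^jG\eta$. Let $H=2^{j-1}\eta$, $w'=\Move_{j-1}(w)$ and $w''=\Move_{j-1}(w')$. For the analysis, we draw $w''$ even when the algorithm skips it. Let $Z=\|w''-(2w'-w)\|$. The parallelogram law gives
\[
\Psi_{2H}(w,w'')=\Psi_H(w,w')+\Psi_H(w',w'')+\frac{Z^2}{8H}.
\]
Both $w''$ and $2w'-w$ lie within $2GH$ of $w$, and $\Psi_{2H}(w,\cdot)$ is $\frac32G$-Lipschitz on that ball. Replay therefore loses at most $\frac32\beta GZ$ on average. Since $\frac{Z^2}{8H}-\frac32\beta GZ\ge-\frac92\beta^2G^2H$,
\[
V_j(w)\ge\tfrac12V_{j-1}(w)+\tfrac12\E V_{j-1}(w')-\tfrac94\beta^2G^2.
\]
Unrolling this inequality follows the coin flips that define $\hat w$. Hence $V_J(w^0)\ge\E V_0(\hat w)-\frac94J\beta^2G^2$. Finally, $V_J(w^0)\le\Delta/(2^J\eta)$.
\end{proof}

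\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All $KM$ updates averaged by $\Move_0(w)$ were computed at $w$. Their errors are martingale differences with second moment at most $\sigma^2+\gamma^2$. The projection does not increase the error, so $\E\|g-\nabla f(w)\|^2\le\epsilon^2/24$. By smoothness and $\eta=1/(2L)$,
\[
V_0(w)\ge\E\big[\langle\nabla f(w),g\rangle-\tfrac12\|g\|^2\big]\ge\tfrac12\|\nabla f(w)\|^2-\epsilon^2/48.
\]
Lemma~\ref{lem:replay} now gives
\[
\E\|\nabla f(\hat w)\|^2\le\frac{4L\Delta}{2^J}+\frac92J\beta^2G^2+\frac{\epsilon^2}{24}\le\frac{\epsilon^2}6.
\]
The expected number of server steps is at most $192(\tau+M)N\exp(-\epsilon\sqrt J/(16G))$. Apply Markov's inequality to both quantities.
\end{proof}

\section{Lower Bound Result}\label{sec:lower}

We construct a function $P$ to be \emph{maximized} over a convex set, and remove the constraints at the end.

The idea is as follows. The function describes $J+1$ gears. Each gear is about $b$ times smaller than the one above it and turns $b$ times faster, and $P$ rewards turning the top gear. Each gear has a wall that recedes only when hidden directions, called keys, are supplied. The keys become visible in order. If gear $j$ passes on only a fraction $1-v_j$ of its torque, all smaller gears shrink by the same fraction, so the force on them does not decay. This loss shows up as a gradient of order $|v_j|$. At a point with gradient at most $\be$, the radii therefore shrink by about $\exp(\sum_j|v_j|)\le\exp(C\be\sqrt J)$ at most. If the top radius has this much reserve, the force reaches the smallest gear, where nothing balances it.

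\head{Construction} Fix a smooth $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. We choose a large integer $b$, then a large $Y$, then a small $\nu>0$. All three are absolute constants. Put $h=1/(100b)$ and
\[
\chi(x)=\Gamma(2-x),\qquad \omega_\ell(x)=\Gamma(1+x/h)\Gamma(\ell+1-x),\qquad \psi(x)=\int_0^{x_+}\min\{1,x'/h\}\,dx'.
\]
Thus $\omega_\ell=1$ on $[0,\ell]$ and $\omega_\ell=0$ outside $(-h,\ell+1)$. Also $\psi'\le\sqrt{2\psi/h}$, with equality on $(-\infty,h]$. The parameters are integers $J\ge1$ and $m\ge2$, and a radius $R\ge1$. Let $m_0=4m$, and $m_j=1$ for $j\ge1$.

\emph{Variables.} There is a scalar $s$. Each level $j=0,\dots,J$ has a block $(r_j,z_j,y_j)\in\R\times\mathbb C\times\R^{d'}$, except that $r_J=R$ is a constant. Write $\rho_j=br_{j-1}/r_j$ for $j\ge1$. The domain is the closed convex set
\[
\Omega=\{s\le R/2,\quad r_j/2\le br_{j-1}\le3r_j,\quad|z_j|\le3r_j,\quad\|y_j\|\le Yr_j\quad\text{for all }j\}.
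\]

\emph{Keys.} Level $j$ has a key at each position $p\in h\mathbb Z$. Its \emph{time} is $\theta_j(p)$, where $\theta_0(p)=p$ and $\theta_j(p)=\theta_{j-1}(bp-3/8)$. A key of time at most $0$ is \emph{free}, and we set $A_{j,p}=4$ and $\phi_{j,p}=0$ for it. Every other key owns $m_j$ directions $\bn_{j,p,i}\in\R^{d'}$. The directions of a level are orthonormal. With $\xi_i=\sqrt{m_j}\langle\bn_{j,p,i},y_j\rangle/r_j$ and $\xi_0=2$, let
\[
A_{j,p}=\frac4{m_j}\sum_{i=1}^{m_j}\Gamma(\xi_i-1),\qquad
\phi_{j,p}=Y+\frac1{m_j}\sum_{i=1}^{m_j}\Big[\Gamma(\xi_{i-1}-1)\,\Gamma\Big(\frac{\xi_i+3}6\Big)-\psi(-1-\xi_i)\Big].
\]
On $\Omega$ we have $0\le\phi_{j,p}\le Y+1$. A key is \emph{present} if $A_{j,p}\ge2$, and \emph{full} if $A_{j,p}\ge3$. For real $p$, define
\[
S_j(p)=\Gamma\Big(\sum_{p'\in h\mathbb Z}\omega_3(p'-p)\Gamma(A_{j,p'}-2)\Big),\qquad
H_j(p)=\Gamma\Big(\sum_{p'\in h\mathbb Z}\omega_{10}(p'-p)\Gamma(A_{j,p'}-1)\Big).
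\]
A full key in $[p,p+3]$ makes $S_j(p)=1$. Conversely, $S_j(p)>0$ requires a present key in $(p-h,p+4)$. A present key in $[p,p+10]$ makes $H_j(p)=1$. The \emph{gate} of a key is
\[
U_{j,p}=H_{j+1}\big((p+\tfrac12)/b\big)+H_{j-1}\big(bp-\tfrac14\big).
\]
For $j=J$ the first term is omitted. For $j=0$ the second term is replaced by $H_0(p-4h)$. A key is \emph{unlocked} if it is free or $U_{j,p}\ge1$.

\emph{Gears.} Starting from $t_J=s/R$, define for $j=J,\dots,0$
\begin{align*}
1+e_j+\mathrm iv_j&=z_j\exp(-\mathrm it_j)/r_j,\qquad u_j=\rho_j-1+v_j\quad(u_0=0),\\
\kappa_j&=-1+\int_{t_j-1}^{t_j+1}S_j(p)\,dp+\nu\sum_{p\in h\mathbb Z}\omega_3(p-t_j+1)\,U_{j,p}\,\phi_{j,p},\\
o_j&=v_j-\kappa_j,\qquad t_{j-1}=b\big(t_j+v_j-\psi(o_j)\big),\\
D_j&=\tfrac12(v_j^2+e_j^2+u_j^2)+12\psi(o_j),\qquad\lambda_j=\chi\Big(\frac1{300}\sum_{i>j}D_i\Big)\chi(1/r_j).
\end{align*}
Here $e_j,v_j$ are real, $\kappa_j$ is the wall, and $o_j$ is the overshoot. We take $\nu$ so small that the last term of $\kappa_j$ lies in $[0,h]$. Finally,
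\begin{equation}\label{eq:P}
P=s+\sum_{j=0}^J\lambda_jr_j(v_j-D_j).
\end{equation}
The $t_j$ are bounded above on $\Omega$, so only finitely many non-free keys occur, and we keep only those. On $\Omega$ we have $|v_j|\le3$, $|u_j|\le5$ and $D_j\le73$. With $\delta_j=\sqrt{D_j}\le9$, we also have $|v_j-D_j|\le11\delta_j$ and $|\rho_j-1|\le2\delta_j$.

Near any point, $\kappa_{j-1},\kappa_j,\kappa_{j+1}$ involve at most $K_0$ keys of level $j$, where $K_0$ depends only on $b$. Set $Y=6\sqrt{K_0}$. As a function of $t_j$ and of $y_i/r_i$ for $|i-j|\le1$, the wall $\kappa_j$ has bounded first and second derivatives. These bounds do not depend on $m$, because the Hessians of $A$ and $\phi$ in $\xi$ are tridiagonal with entries $O(1/m_j)$. Since $\psi$ is only $C^{1,1}$, second derivatives are understood as local Lipschitz constants of first derivatives.

\head{Regularity} We differentiate $P$ with respect to intermediate quantities, recomputing everything defined from them. Let
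\[
a_j=-\frac1{r_j}\frac{\partial P}{\partial D_j},\qquad B_j=-\frac1{r_j}\frac{\partial P}{\partial t_j},\qquad X_j=\frac1{r_j}\frac{\partial P}{\partial v_j},\qquad W_j=\frac1{r_j}\frac{\partial P}{\partial\kappa_j}.
\]
Put $F_j=\lambda_j-a_j(v_j+u_j)$, $\dot\kappa_j=\partial\kappa_j/\partial t_j$, and $\rho_0B_{-1}=0$. We have $\partial P/\partial e_j=-r_ja_je_j$, $\partial e_j/\partial t_j=v_j$ and $\partial v_j/\partial t_j=-(1+e_j)$. The chain rule gives
\begin{align}
W_j&=\psi'(o_j)\,(12a_j-\rho_jB_{j-1}),\label{eq:W}\\
X_j&=F_j-\rho_jB_{j-1}-W_j,\label{eq:X}\\
B_j&=F_j-W_j(1+\dot\kappa_j)+e_j(X_j+a_jv_j),\label{eq:B}\\
\nabla_{y_j}P&=\textstyle\sum_{|i-j|\le1}r_iW_i\nabla_{y_j}\kappa_i.\label{eq:y}
\end{align}
Let $\alpha_j=\sum_{i<j}(3/b)^{j-i}\delta_i\le54/b$. Differentiating the weights $\lambda_i$, $i<j$, shows that $|a_j-\lambda_j|\le C_\Gamma\alpha_j$. Here and below, $C_\Gamma$ denotes a constant that depends only on $\Gamma$, and not on $b$.

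\begin{lemma}\label{lem:reg}
There is $C_0\ge1$, independent of $J,m,R,d'$ and $\nu$, such that the following hold on $\Omega$.
\begin{enumerate}
\item[(a)] $\|\nabla P\|\le C_0$, $|W_j|\le C_0$, and $|P-s|\le C_0R/4$.
\item[(b)] The $j$-th term of~\eqref{eq:P} has Hessian norm at most $C_0/r_j$, and $\nabla P$ is $C_0$-Lipschitz.
\item[(c)] $\|\nabla_{y_j}P\|$ and $\sqrt{m_j}\,|\langle\bn_{j,p,i},\nabla_{y_j}P\rangle|$ are at most $C_0\min\{1,r_j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call level $j$ \emph{live} if $\sum_{i>j}D_i\le600$ and $r_j\ge1/2$. The live levels form an interval ending at $J$. The other terms of~\eqref{eq:P} vanish nearby, and for those levels $a_j=B_j=X_j=W_j=0$. In this proof we set $\delta_j=0$ for them. Then $\sum_j\delta_j^2\le673$. By the AM--GM inequality, a product of $l$ distinct factors $C\delta_i$ is at most $(C/\sqrt l)^l$. Hence
\begin{equation}\label{eq:rec}
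\text{every nonnegative recursion }x_{\rm next}\le C\delta_i\,x+C\text{ along the levels stays bounded.}
\end{equation}

(a) By~\eqref{eq:W}--\eqref{eq:B}, $|B_j-\lambda_j|\le C\delta_j(1+|B_{j-1}|)$. By~\eqref{eq:rec}, $|B_j|\le C$. It follows that $|B_j-\lambda_j|+|W_j|\le C\delta_j$, and then
\[
|X_j|\le|\lambda_j-\lambda_{j-1}|+C(\delta_j+\delta_{j-1}),\qquad\lambda_{-1}=0.
\]
The gradient in $z_j$ has norm at most $|X_j|+C\delta_j$. By~\eqref{eq:y}, the gradient in $y_j$ has norm at most $C(\delta_{j-1}+\delta_j+\delta_{j+1})$. The radius $r_j$ enters through $z_j/r_j$, $y_j/r_j$, $u_j$, $u_{j+1}$ and the factor $\lambda_jr_j$. So $|\partial P/\partial r_j|$ is at most $C$ times the sum of the two preceding bounds. The $\lambda_j\in[0,1]$ are monotone in $j$, so the squares of these bounds sum to at most $C$. Also $\partial P/\partial s=1-B_J$. The bound on $|P-s|$ follows from $\sum_jr_j\le2R$.

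(b) The quantities $z_j/r_j$, $\rho_j$, $\log r_j$, and $y_i/r_i$ for $|i-j|\le1$ have first derivatives $O(1/r_j)$ and second derivatives $O(1/r_j^2)$. The map taking these and $t_j$ to $t_{j-1}$ has bounded first and second derivatives. Its derivative in $t_j$ is $b[-e_j+\psi'(o_j)(1+e_j+\dot\kappa_j)]=O(\delta_j)$. Therefore, for live $j\ge1$,
\begin{align*}
r_{j-1}\|\nabla t_{j-1}\|&\le C\delta_j\,r_j\|\nabla t_j\|+C,\\
r_{j-1}^2\|\nabla^2t_{j-1}\|&\le C\delta_j\,r_j^2\|\nabla^2t_j\|+C(1+r_j\|\nabla t_j\|)^2.
\end{align*}
Both sequences are bounded by~\eqref{eq:rec}. So $v_j$ and $D_j$ have first derivatives $O(1/r_j)$ and second derivatives $O(1/r_j^2)$. The same holds for $\lambda_j$, since the radii grow geometrically. This bounds the Hessian of the $j$-th term, and $\sum_{\rm live}1/r_j\le4$.

(c) Use~\eqref{eq:y} and the bound $C/m_j$ on the derivative of a wall in one $\xi$ of level $j$. The gradient vanishes unless level $j$ or a neighbor is live, which forces $r_j\ge1/(4b)$.
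\end{proof}

\head{Stationary Points} Call $x\in\Omega$ \emph{$\be$-critical} if $\nabla P(x)-g$ lies in the normal cone of $\Omega$ at $x$ for some $g$ with $\|g\|\le\be$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:crit}
There are absolute constants $c_1,C_1$ with the following property. If $\be\sqrt m\le c_1$ and $R\ge b^J\exp(C_1(1+\be\sqrt J))$, then at every $\be$-critical point, level $J$ has a present key at a position at least $3/8$.
\end{lemma}

\begin{proof}
Let $g_j$ be the level-$j$ block of $g$, and let $g_{J+1}$ be its $s$-coordinate. Put $\epsilon_0=\sqrt m\|g_0\|$, and $\epsilon_j=\sum_{i\le j}2^{i-j}\|g_i\|$ for $1\le j\le J+1$. We write $\err_j$ for any quantity of size at most $C_\Gamma\alpha_j+C\epsilon_j$, where $C$ may depend on $b,Y,\nu$. Only finitely many such constants occur. Taking $b$ large and then $c_1$ small makes every $\err_j$ at most $10^{-3}$ in size.

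In Steps 1--6, level $j$ and the neighboring levels used have $\lambda=1$. This is verified in Step 7. In particular, $a_j=1+\err_j$. We drop the index $j$ when no confusion arises. The \emph{trailing key} of a level is its key in $[t-1,t-1+h)$.

\emph{Step 1: optimality in $z_j$ and $\rho_j$.} Optimality on the disc gives
\begin{equation}\label{eq:disc}
(-ae,\,X)=\mu\,(1+e,\,v)+O(\epsilon_j),\qquad\mu\ge0.
\end{equation}
If $\mu>0$, then $(1+e)^2+v^2=9$ and $(\mu+a)(1+e)=a+O(\epsilon_j)$. So $\mu=0$ unless $|v|\ge2$. Equation~\eqref{eq:disc} also implies $(1+e)X+aev=O(\epsilon_j)$. Hence~\eqref{eq:B} becomes
\begin{equation}\label{eq:B2}
B_j=1-(a+\mu)v-au-W(1+\dot\kappa)+\err_j .
\end{equation}
Here $1+\dot\kappa=1-S_j(t-1)+S_j(t+1)+O(\nu)$. By Lemma~\ref{lem:reg}(a), we can fix $\nu$ so that the $O(\nu)$ term contributes at most $10^{-3}$ to~\eqref{eq:B2}.

For $j\ge1$, scale all blocks below level $j$ by a common factor. This changes $\rho_j$, $u_j$ and the radii below $j$, but no other ratio and no $t_i$. The derivative of $P$ is $r_j(-au\rho_j+\err_j)$, and the direction has inner product $O(r_j\epsilon_j)$ with $g$. Shrinking is feasible unless $\rho_j=1/2$, in which case $u=v-1/2$. Enlarging is feasible unless $\rho_j=3$, in which case $u=v+2$. Therefore
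\begin{equation}\label{eq:u}
u\le|\err_j|\ \text{ if }v\le1/2,\qquad u\ge-|\err_j|\ \text{ if }v\ge-2.
\end{equation}
This is trivial for $j=0$. For $j\ge1$ we also have $F_j-\rho_j=(1-a)v-(1+a)u$, so~\eqref{eq:X} gives
\begin{equation}\label{eq:pass}
u=\err_j\quad\Longrightarrow\quad B_{j-1}=1-(W+X)/\rho_j+\err_j.
\end{equation}

\emph{Step 2: we have $o_j<h$ and $W_j\ge\psi'(o_j)\ge0$.} This is clear if $o\le0$. Otherwise $v>-1$, so $\mu v\ge0$ and $X\ge-O(\epsilon_j)$. By~\eqref{eq:W}, \eqref{eq:X} and $F\le1+8a$,
\[
(1-\psi'(o))(12a-\rho_jB_{j-1})=X+12a-F\ge1.
\]
Thus $\psi'(o)<1$ and $12a-\rho_jB_{j-1}\ge1$, which proves the claim.

\emph{Step 3: if an unlocked key in $[t_j-1,t_j+2]$ is not full, then $W_j\le C\epsilon_j$.} Every wall is nondecreasing in every $\xi$, with zero derivative where $\xi\ge3$. By Step 2 at levels $j-1,j,j+1$ and~\eqref{eq:y}, the vector $q=\nabla_{y_j}P$ is a nonnegative combination of directions with $\xi<3$. These belong to at most $K_0$ keys. Hence $\langle q,y_j\rangle\le3\sqrt{K_0}\,r_j\|q\|=\frac12Yr_j\|q\|$.

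Optimality on the ball gives $q=\mu'y_j+g'$, with $\mu'\ge0$, $\|g'\|\le\|g_j\|$, and $\mu'Yr_j\le\|q\|+\|g_j\|$. Taking the inner product with $q$ yields $\|q\|\le\frac12(\|q\|+\|g_j\|)+\|g_j\|$. That is, $\|q\|\le3\|g_j\|$.

The key in question has a first index $i$ with $\xi_i<2$. Then $\Gamma(\xi_{i-1}-1)=1$, so
\[
\frac{\partial\phi}{\partial\xi_i}\ge\frac1{m_j}\Big[\frac16\Gamma'\Big(\frac{\xi_i+3}6\Big)+\psi'(-1-\xi_i)\Big]\ge\frac c{m_j}.
\]
All other contributions to this coordinate of $q$ are nonnegative. So $\|q\|\ge c\nu W_j/\sqrt{m_j}$, and the claim follows.

\emph{Step 4: if $B_j\le1.01$ and the trailing key is unlocked, then level $j$ has a present key in $[t_j-\frac18,t_j+5]$.} Suppose not. Then $S_j=0$ on $[t-\frac18+h,t+1]$, so $\kappa\le-\frac18+2h$. By Step 2, $v\le-\frac1{10}$. Either the trailing key is full and $S_j(t-1)=1$, or $W=\err_j$ by Step 3. In both cases $W(1-S_j(t-1)+S_j(t+1))=\err_j$. Now~\eqref{eq:B2} and~\eqref{eq:u} give $B_j\ge1.09$, a contradiction.

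\emph{Step 5: if $v_j>-1+3h$ or the trailing key is full, then}
\begin{equation}\label{eq:present}
\text{level $j$ has a present key in }[t_j+v_j-3h,\ t_j+5],
\end{equation}
\emph{and, for $j\ge1$, the trailing key of level $j-1$ is unlocked.} If $v\le-1+3h$, the trailing key satisfies~\eqref{eq:present}. Otherwise Step 2 gives $\int_{t-1}^{t+1}S_j>1+v-2h$. So $S_j(p)>0$ for some $p\in(t+v-2h,t+1]$, and~\eqref{eq:present} follows. Also $t_{j-1}/b\in[t+v-h,t+v]$. The position $p$ of the trailing key of level $j-1$ therefore satisfies $(p+\frac12)/b\in[t+v-1,t+v-3h]$. By~\eqref{eq:present}, $H_j((p+\frac12)/b)=1$.

\emph{Step 6: one level passes the force to the next.} Call level $j$ \emph{engaged} if $|B_j-1|\le0.01$ and its trailing key is unlocked. We claim that an engaged level has $j\ge1$, that level $j-1$ is engaged, and that
\begin{equation}\label{eq:step}
\delta_j\le2|B_j-1|+|\err_j|,\qquad B_{j-1}=1+\err_j .
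\end{equation}

We first show $W_j\le C\epsilon_j$, with the constant of Step 3. Suppose not. Then all unlocked keys in $[t-1,t+2]$ are full, including the trailing key. Moreover $0<o<h$, so $-1<v<1+2h$ and $\mu=0$. Since $S_j(t-1)=1$, \eqref{eq:B2} and~\eqref{eq:u} give $v\le0.02$, and hence $u=\err_j$. Let $p$ be the key position in $[t+v,t+v+h)$. This key is unlocked:
\begin{itemize}
\item If $j=0$, then $H_0(p-4h)=1$ by~\eqref{eq:present}.
\item If $j\ge1$, then $B_{j-1}\le1.01$ by~\eqref{eq:pass}, since $W\ge0$ and $X=\err_j$. By Steps 5 and 4, level $j-1$ has a present key in $[t_{j-1}-\frac18,t_{j-1}+5]$. Since $bp\in[t_{j-1},t_{j-1}+0.02]$, we get $H_{j-1}(bp-\frac14)=1$.
\end{itemize}
So this key is full, and $S_j=1$ on $[t-1,t+v]$. Then $\kappa\ge v$, which contradicts $o>0$.

Now~\eqref{eq:B2} reads $(a+\mu)v+au=1-B_j+\err_j$. If $v\ge0$, use the second part of~\eqref{eq:u}, and otherwise use the first. In both cases $|v|\le2|B_j-1|+|\err_j|$. Hence $\mu=0$, and $u,e,X$ are all $\err_j$. By Step 2, $\psi(o)\le hW^2/2$. This proves the bound on $\delta_j$.

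If $j=0$, then~\eqref{eq:X} gives $F_0=X_0+W_0=\err_0$, whereas $F_0\ge0.9$. So $j\ge1$. The remaining claims follow from~\eqref{eq:pass} and Step 5.

\emph{Step 7: induction.} Suppose that levels $J,\dots,j+1$ are engaged and satisfy~\eqref{eq:step}, and that $B_J=1+\err_{J+1}$. Then, for $i>j$,
\[
\delta_i\le C_\Gamma(\alpha_i+\alpha_{i+1})+C(\epsilon_i+\epsilon_{i+1}).
\]
Take the $\ell_1$ or the $\ell_2$ norm over $i>j$. In either norm, the sequence $\alpha$ is bounded by $(6\|\delta\|+108)/b$, where $108/b$ accounts for the levels at most $j$. For large $b$, we can absorb $\|\delta\|$ into the left side. The sequence $(\epsilon_i)_{i\ge1}$ has $\ell_2$ norm at most $2\be$. Therefore
\[
\sum_{i>j}\delta_i^2\le1,\qquad\sum_{i>j}\delta_i\le C(1+\be\sqrt J).
\]
Since $\log\rho_i\ge-4\delta_i$, a large enough $C_1$ ensures
\[
r_j=Rb^{j-J}\prod_{i>j}\rho_i\ge4b^j.
\]
Together with $D_i\le73$, these bounds give $\lambda_i=1$ at every level $i\ge j-2$. This is all that Step 6 uses at level $j$. For $j=J$ the conclusion holds with no hypothesis.

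It remains to start the induction. The trailing key of level $J$ is free, because $t_J\le1/2$. Decreasing $s$ is feasible and $\partial P/\partial s=1-B_J$, so $B_J\le1+|g_{J+1}|$. If $t_J<1/2$, then also $|B_J-1|\le|g_{J+1}|$, and level $J$ is engaged. By induction level $0$ is engaged, which Step 6 forbids. Hence $t_J=1/2$, and Step 4 completes the proof.
\end{proof}

\head{Hiding the Keys} Consider a key whose time lies in $(\ell-1,\ell]$, for an integer $\ell\ge1$. At level $0$, its $i$-th direction gets \emph{rank} $(\ell-1)m+\min\{i,m\}$. At a higher level, its direction gets rank $\ell m$. Let $P_k$ be $P$ composed with the orthogonal projection that removes all directions of rank greater than $k$. This projection maps $\Omega$ into itself.

\begin{lemma}\label{lem:chain}
On the part of $\Omega$ where $|\xi|<1$ for all directions of rank at least $k$, we have $P=P_k$.
\end{lemma}

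\begin{proof}
Write $k=(\ell-1)m+i$ with $1\le i\le m$. The values $A$ do not depend on coordinates in $(-1,1)$. Every key of time greater than $\ell-1$ has $A<1$, and so does not contribute to any $H_j$.

If $H_{j+1}((p+\frac12)/b)>0$, the responsible key has position $p'$ with $bp'-\frac38>p$. If $H_{j-1}(bp-\frac14)>0$, it has $p'>bp-\frac38$. In both cases its time exceeds $\theta_j(p)$. If $H_0(p-4h)>0$, it has $p'>p-5h$. Hence a nonzero gate belongs either to a key of time at most $\ell-1$, or to a level-$0$ key of time at most $\ell$.

Among these keys, a direction of rank greater than $k$ has an index $i'>i$. Both $\xi_{i'-1}$ and $\xi_{i'}$ then lie in $(-1,1)$, so $\phi$ does not depend on $\xi_{i'}$.
\end{proof}

We now remove the constraints. Let $\Lambda=4C_0$, let $\Pi$ be the projection onto $\Omega$, and define on the whole space
\[
\hat f(x)=\min_{x'\in\Omega}\Big\{-P(x')+\frac\Lambda2\|x-x'\|^2\Big\}-\frac\Lambda2\Big(\dist(x,\Omega)-\frac12\Big)_+^2 .
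\]
Define $\hat f_k$ in the same way from $P_k$. The minimization is strongly convex. Its solution $x^+$ satisfies $x^+=\Pi(x+\nabla P(x^+)/\Lambda)$. So $x\mapsto x^+$ is $\frac43$-Lipschitz, and $\|x^+-\Pi x\|\le1/4$. Moreover,
\[
\nabla\hat f(x)=\Lambda(\Pi x-x^+)+\Lambda\min\{\dist(x,\Omega),\tfrac12\}\,\frac{x-\Pi x}{\|x-\Pi x\|},
\]
where the last term is zero on $\Omega$. Thus $\hat f$ is $3C_0$-Lipschitz and $16C_0$-smooth. Let $x^0$ have $s=0$, $z_j=0$, $y_j=0$ and $\rho_j=1$. By Lemma~\ref{lem:reg}(a), $\hat f(x^0)-\inf\hat f\le C_0R$. If $\|\nabla\hat f(x)\|\le\be<C_0$, then $\dist(x,\Omega)\le1/2$. In that case $\nabla\hat f(x)=\Lambda(x-x^+)$, and $x^+$ is $\be$-critical.

Call $x$ \emph{$k$-blind} if, at every level $j$, each direction $\bn$ of rank at least $k$ satisfies
\[
|\langle\bn,y_j\rangle|\le\frac{\|y_j\|}{4(Y+1)\sqrt{m_0}}.
\]

\begin{lemma}\label{lem:blind}
Let $x$ be $k$-blind.
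\begin{enumerate}
\item[(a)] At $x^+$, all directions of rank at least $k$ have $|\xi|\le1/2$. The functions $\hat f$ and $\hat f_k$ have the same value and gradient at $x$.
\item[(b)] If $m$ does not divide $k$, then $\|\nabla\hat f(x)-\nabla\hat f_{k-1}(x)\|\le C/\sqrt m$.
\item[(c)] If $k\le k_*:=\lceil mb^J/4\rceil$ and the hypotheses of Lemma~\ref{lem:crit} hold, then $\|\nabla\hat f(x)\|>\be$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Optimality gives $(\Lambda+\mu)y_j^+=\Lambda y_j+\nabla_{y_j}P(x^+)$ for some $\mu\ge0$. By Lemma~\ref{lem:reg}(c), $\Lambda\|y_j\|/(\Lambda+\mu)\le(Y+1)r_j^+$. Taking the inner product with $\bn$ gives $|\xi|\le\frac14+\frac14$. By Lemma~\ref{lem:chain}, $P=P_k$ near $x^+$. By strong convexity, $x^+$ also solves the problem defining $\hat f_k(x)$.

(b) Comparing the two fixed-point equations bounds the difference by $2\|\nabla P_k(x^+)-\nabla P_{k-1}(x^+)\|$. There are at most $1/h$ directions of rank $k$, all at level $0$. By Lemma~\ref{lem:reg}(c), the gradient along them has norm $O(1/\sqrt m)$. Setting their coordinates to zero moves the point by $O(r_0/\sqrt m)$. Along this segment they enter only $\kappa_0$, and hence only the term $j=0$ of~\eqref{eq:P}. By Lemma~\ref{lem:reg}(b), the gradient changes by $O(1/\sqrt m)$.

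(c) A level-$J$ key at a position at least $3/8$ has time at least $b^J/4$, and so has rank at least $k_*$. By (a), it is not present at $x^+$. Apply Lemma~\ref{lem:crit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $G\le c\sqrt{L\Delta}$. Indeed, a larger $G$ can be replaced by $c\sqrt{L\Delta}$, for which the exponential factor in the theorem is bounded below by a constant. Give every client the cost
\[
f(w)=\frac{G^2}{16C_0L}\,\hat f\Big(x^0+\frac LG(w-w^0)\Big).
\]
It is $L$-smooth and $G$-Lipschitz, and has gap at most $G^2R/L$. In the units of $\hat f$, the accuracy is $\be=16C_0\epsilon/G$ and the noise level is $\bar\sigma=16C_0\sigma/G$. Take $m=\lfloor c_1^2/\be^2\rfloor\ge2$. Take the largest $J$ for which
\[
R:=b^J\exp\big(C_1(1+\be\sqrt J)\big)\le L\Delta/G^2 .
\]
We have $J\ge1$ by the assumption on $G$, and maximality gives
\begin{equation}\label{eq:kstar}
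k_*\ge cN\exp\Big(-C\frac\epsilon G\sqrt{\log N}\Big).
\end{equation}

Draw the directions of each level as a uniformly random orthonormal family, independently across levels. Given the directions of rank less than $k$, each remaining direction is uniform on a sphere whose dimension grows with $d'$. Suppose a point depends only on the directions of rank less than $k$ and on independent randomness. By concentration on the sphere, it is $k$-blind with probability tending to $1$ as $d'\to\infty$, uniformly over such points.

\emph{Staleness.} Use exact gradients, computed at step $t$ at $w^{\max\{0,t-\tau\}}$. Put $w^0$ in the first round, and group the later models into rounds of $\tau+1$. The models of a round depend only on the answers for earlier rounds. Consider the simulated run in which round $k$ is answered using $\hat f_k$. Its round-$k$ models depend only on directions of rank less than $k$. For large $d'$, with probability at least $3/4$, all of them are $k$-blind, for every $k$. The same applies to the output, treated as one more round. On this event, the simulated and real runs coincide by Lemma~\ref{lem:blind}(a), even if values are reported. By Lemma~\ref{lem:blind}(c), the output fails whenever $T\le(\tau+1)(k_*-3)$.

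\emph{Noise.} Use no staleness. Let $k(x)$ be the least $k\ge1$ for which $x$ is $k$-blind. If $m$ divides $k(x)$, the client returns the exact gradient. Otherwise it returns
\[
\nabla\hat f_{k(x)-1}(x)+\frac Z\pi\big(\nabla\hat f(x)-\nabla\hat f_{k(x)-1}(x)\big),\qquad Z\sim\mathrm{Bernoulli}(\pi),
\]
with an independent $Z$ for each update. This is unbiased. By Lemma~\ref{lem:blind}(b), its variance is at most $\bar\sigma^2$ for $\pi=\min\{1,C/(m\bar\sigma^2)\}$. If $\pi=1$, then $\sigma\le C\epsilon$ and the staleness bound already suffices. Otherwise $\pi\le C\epsilon^2/\sigma^2$.

Keep a counter $k$, initially $1$. Increase it after a step if $m$ divides $k$, or if one of the $K$ draws of $Z$ in that step equals $1$. In the simulated run, answer each query as if it were $k$-blind. Then $k(x)\le k$ is computed from directions of rank less than $k$, and $\hat f$ is replaced by $\hat f_{k(x)}$. The answer uses directions of rank $k$ only if the counter then increases. The counter is independent of the directions. As before, for large $d'$, the two runs coincide and the output is $k$-blind with probability at least $3/4$.

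Since $m\ge2$, the counter can exceed $k_*$ only after at least $k_*/2$ draws equal to $1$. By Markov's inequality, this has probability at most $1/4$ when $T\le k_*/(8K\pi)$. The output then fails with probability at least $1/2$.

Choose the harder of the two instances and apply~\eqref{eq:kstar}. Larger dimensions are obtained by adding unused coordinates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $f$ is $(\epsilon/\delta)$-smooth, every $(\delta,\epsilon)$-stationary point has $\|\nabla f\|\le2\epsilon$. The lower bound is therefore Theorem~\ref{thm:lower} with $L=\epsilon/\delta$, $K=1$ and $\tau=\sigma=0$.

For the upper bound, we use the inner loop of Davis et al.~\cite{davis}. Given $w$, it makes $O(G^2/\epsilon^2)$ queries in expectation. It either certifies that $w$ is $(\delta,\epsilon)$-stationary, or returns $w'$ with $\|w'-w\|=\delta$ and $f(w')\le f(w)-\delta\epsilon/4$. Let $\Move_0(w)$ be $w$ in the first case and $w'$ in the second, and let $\eta=2\delta/\epsilon$. Then $V_0\ge0$ everywhere, and $V_0\ge\epsilon^2/16$ at points that are not $(\delta,\epsilon)$-stationary. Apply Lemma~\ref{lem:replay} with $2^J\asymp CN_\delta$ and $\beta=c\epsilon/(G\sqrt J)$, followed by Markov's inequality.
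\end{proof}

\section{Conclusion}\label{sec:conclusion}

A bound $G\ge C\epsilon$ on the gradient norm reduces the optimal number of server steps by a factor $\exp(\Theta(\frac\epsilon G\sqrt{\log N}))$, up to constants. Removing the assumption, as in~\cite{toghani}, thus costs only a constant factor exactly when $G\gtrsim\epsilon\sqrt{\log N}$. The constants in our lower bound are very large. We have not determined the sharp constant in the exponent, or the complexity for $\epsilon<G<C\epsilon$. Our lower bound also uses high dimension, identical clients, and one local step. Whether the term $\gamma^2/(K\epsilon^2)$ multiplies the same quantity, and what several local steps can add, are left for future work.

\end{document}
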